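# A Short Proof of the Donoho–Logan Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Donoho and Logan bounded the $L_1(\mu)$ and $L_2(\mu)$ norms of a function of bandwidth $\Omega$ in terms of the largest mass that $\mu$ gives to an interval of length $\delta$. We give short, self-contained proofs of both inequalities, with the original constants and in the original ranges: $\delta\Omega<2\pi$ for $L_1$, and all $\delta>0$ for $L_2$. The $L_1$ inequality, which yields perfect recovery below Nyquist density $1/\pi$, follows from the Fourier series of a cosine, applied at the translate of largest mass. The $L_2$ inequality follows from a row-sum estimate with a piecewise quadratic weight. No convolution inverse, extremal entire function or Hilbert inequality is needed.

**Key Words and Phrases.** Large Sieve. Bandlimited Functions. Nyquist Density. Logan's Phenomenon. Riesz's Lemma.

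## 1 Introduction

The large sieve limits how much of the energy of a trigonometric polynomial can lie on a thinly spread set; Montgomery [10] surveys the subject. For a positive Borel measure $\mu$ on the line, thinness at scale $\delta>0$ is measured by
$$M=\sup_t\mu[t,t+\delta],$$
which we always assume finite. If $\mu$ has period 1 and $S(\alpha)=\sum_{k=m+1}^{m+n}c_ke^{2\pi ik\alpha}$, the sharp form of the sieve is
$$\int_{[0,1)}|S|^2d\mu\le(n-1+\delta^{-1})\,M\sum|c_k|^2. \tag{1}$$

There are counterparts on the line. Write $B_p(\Omega)$ for the entire functions of exponential type at most $\Omega$ whose restrictions to $\mathbf R$ lie in $L_p$. Following earlier work of Boas [3], Donoho and Logan [5, Theorems 4 and 7] proved
$$\int|f|^2d\mu\le(\Omega/\pi+\delta^{-1})\,M\,\|f\|_2^2,\qquad f\in B_2(\Omega), \tag{2}$$
$$\int|f|\,d\mu\le\frac{\Omega/2}{\sin(\Omega\delta/2)}\,M\,\|f\|_1,\qquad f\in B_1(\Omega),\quad\delta\Omega<2\pi. \tag{3}$$
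Their principal applications rest on (3).

In each case they write $f=g\star f^*$, with $g$ supported in an interval of length $\delta$, and the work lies in bounding $f^*$. For (2), they take Selberg's majorant, which is built from Beurling's function (see [14]), and factor it by Fejér's theorem. For (3), they construct a measure inverting the boxcar kernel. Its total variation is found by periodizing $1/\hat g$, proving convexity, and applying a theorem on the Fourier coefficients of convex functions. Husain and Littmann [8] extend this scheme to other kernels and to higher dimensions. Baranov, Jaming, Kellay and Speckbacher [1] give real-variable proofs by oversampling and by Bernstein's inequality, but these do not recover the constants in (2) and (3).

Our proofs do not deconvolve. For (3), we translate $f$ until its $\mu$-mass is greatest. From that position the mass, averaged over the two directions of translation, falls no faster than a cosine. Its integral over a window of length $\delta$ is at most $M\|f\|_1$, and comparing the two facts gives (3). For (2), we reduce to well-spaced points and bound a quadratic form by its absolute row sums.

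Several ingredients are classical. For a point mass, the cosine estimate is a form of a lemma of M. Riesz [12]; see Hörmander [7] for entire functions. Interpolation formulas with alternating coefficients go back to Riesz and to Boas [2], and alternating signs also underlie the proof in [5]. Carrying a sup-norm inequality over to an integral norm by averaging translates is in the spirit of Stein [13].

Our $L_2$ argument follows the pattern of Bombieri [4], who used a trapezoidal weight and obtained $n+2\delta^{-1}$ for spaced points. The sharp constant is usually reached through Selberg's function or the Hilbert inequality of Montgomery and Vaughan [11]. We observe that Bombieri's method already reaches it if the sides of the trapezoid are replaced by parabolas. The reduction to spaced points uses the quantile function, as Gagnaire [6, Lemma 3.6 and Corollary 3.7] does for lower bounds. We have not seen the parabolic weight, or the proof of (3) below, in the literature.

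Section 2 recalls the consequences for signal recovery. Sections 3 and 4, which are independent of each other, prove (2) and (3). Section 5 concerns sharpness and other exponents, and section 6 treats (1) and bandlimited sequences.

## 2 Recovery from Sparse Corruption

For a measurable set $T$, the maximum Nyquist density is
$$\rho=\frac\Omega\pi\,\sup_t\big|T\cap[t,t+\pi/\Omega]\big|.$$
With $d\mu=1_T\,dt$ and $\delta=\pi/\Omega$, inequalities (2) and (3) become
$$\int_T|f|^2\le2\rho\,\|f\|_2^2,\qquad\int_T|f|\le\frac\pi2\rho\,\|f\|_1. \tag{4}$$
The first shows that, when $\rho<1/2$, a signal in $B_2(\Omega)$ is stably determined by its values off $T$. The second gives the form of Logan's phenomenon [9] obtained in [5].

**Corollary 1** *Let $r=b+n$, where $b\in B_1(\Omega)$ and $n\in L_1$ vanishes off a set $T$ with $\rho<1/\pi$. Then $b$ is the unique best $L_1$ approximation to $r$ from $B_1(\Omega)$.*

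**Proof.** If $h\in B_1(\Omega)$ is nonzero, (4) gives $\int_T|h|<\int_{T^c}|h|$. Hence
$$\|r-(b+h)\|_1\ge\|n\|_1-\int_T|h|+\int_{T^c}|h|>\|r-b\|_1.\qquad\square$$

## 3 The $L_2$ Inequality

We use the following conventions here and in section 4. By the Paley–Wiener theorem, a function $f$ in $B_1(\Omega)$ or $B_2(\Omega)$ has the form
$$f(t)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\hat f(\omega)e^{i\omega t}\,d\omega$$
with $\hat f$ integrable. In particular, $f$ is continuous and vanishes at infinity. We may assume that $\mu$ is finite: restricting it to $[-R,R]$ does not increase $M$, and we can let $R\to\infty$. Finally, (2) and (3) are invariant under a change of time scale, which replaces $(\Omega,\delta)$ by $(c\Omega,\delta/c)$.

**Theorem 2** *For every $\delta>0$ and $f\in B_2(\Omega)$,*
$$\int|f|^2d\mu\le(\Omega/\pi+\delta^{-1})\,M\,\|f\|_2^2.$$

Call a finite sequence $t_1<\dots<t_N$ *$\delta$-spaced* if its gaps are at least $\delta$. The theorem is Lemma 3, applied to $F=|f|^2$ with the bound of Lemma 4.

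**Lemma 3** *Let $F\ge0$ be continuous, and suppose that $\sum F(t_j)\le C$ for every $\delta$-spaced sequence. Then $\int F\,d\mu\le CM$.*

**Proof.** Let $m=\mu(\mathbf R)$. The nondecreasing function $q(v)=\inf\{t:\mu(-\infty,t]\ge v\}$ carries Lebesgue measure on $(0,m)$ to $\mu$. Fix $L>M$. If $0<v<v+L<m$, the interval $[q(v),q(v+L)]$ has mass at least $L$, so its length exceeds $\delta$. Thus the points $q(v+jL)$ are $\delta$-spaced, and
$$\int F\,d\mu=\int_0^mF(q(v))\,dv=\int_0^L\sum_{j\ge0,\ v+jL<m}F(q(v+jL))\,dv\le CL.$$
Let $L$ decrease to $M$. $\square$

**Lemma 4** *If $f\in B_2(\Omega)$ and $(t_j)$ is $\delta$-spaced, then $\sum|f(t_j)|^2\le(\Omega/\pi+\delta^{-1})\|f\|_2^2$.*

**Proof.** Scale so that $\delta=2\pi$. Define
$$\Gamma(\omega)=\begin{cases}1,&|\omega|\le\Omega,\\(\Omega+1-|\omega|)^2,&\Omega\le|\omega|\le\Omega+1,\\0,&\text{otherwise,}\end{cases}\qquad\gamma(t)=\int\Gamma(\omega)e^{i\omega t}d\omega.$$
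Then $\gamma$ is even and $\gamma(0)=2\Omega+\frac23$. For $t>0$, integration by parts gives
$$\gamma(t)=\frac4t\int_0^1(1-v)\sin((\Omega+v)t)\,dv=\frac4{t^3}\,\mathrm{Im}\big(e^{i\Omega t}z(t)\big),\qquad z(t)=1+it-e^{it}.$$
Since $|z'|\le2$ and $|z|\ge\mathrm{Im}\,z\ge t-1$, for $t>3$ we have
$$\big(|z|/t^3\big)'\le\frac{2t-3(t-1)}{t^4}<0.$$
Also $|z(2\pi l)|=2\pi l$ for integers $l\ge1$. Therefore $|\gamma(t)|\le1/(\pi l)^2$ whenever $|t|\ge2\pi l$. As $|t_j-t_k|\ge2\pi|j-k|$, it follows that for each $j$
$$\sum_k|\gamma(t_j-t_k)|\le2\Omega+\frac23+2\sum_{l\ge1}\frac1{\pi^2l^2}=2\Omega+1. \tag{5}$$

Now put $c_j=\overline{f(t_j)}$, $A=\sum|c_j|^2$ and $P(\omega)=\sum c_je^{i\omega t_j}$, so that $A=\frac1{2\pi}\int_{-\Omega}^{\Omega}\hat fP$. By Cauchy–Schwarz and Parseval,
$$A^2\le\frac{\|f\|_2^2}{2\pi}\int\Gamma|P|^2=\frac{\|f\|_2^2}{2\pi}\sum_{j,k}c_j\bar c_k\,\gamma(t_j-t_k)\le\frac{2\Omega+1}{2\pi}\,\|f\|_2^2\,A.$$
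The last step uses $|c_jc_k|\le\frac12(|c_j|^2+|c_k|^2)$ and (5). Since $(2\Omega+1)/2\pi=\Omega/\pi+\delta^{-1}$, the lemma is proved. $\square$

## 4 The $L_1$ Inequality

**Theorem 5** *If $0<\delta\Omega<2\pi$ and $f\in B_1(\Omega)$, then*
$$\int|f|\,d\mu\le\frac{\Omega/2}{\sin(\Omega\delta/2)}\,M\,\|f\|_1.$$

Scale so that $\Omega=\pi$ and $\delta<2$, take $\mu$ finite, and put
$$\varphi(s)=\int|f(t+s)|\,d\mu(t).$$
By dominated convergence, $\varphi$ is continuous and vanishes at infinity. Fix a point $s$ at which it attains its maximum. One lemma suffices.

**Lemma 6** *For $0<u<1$, we have $\ \frac12\big(\varphi(s+u)+\varphi(s-u)\big)\ge\varphi(s)\cos\pi u$.*

**Proof.** On $[-\pi,\pi]$ we have the absolutely convergent Fourier series
$$\cos u\omega=a_0-\sum_{k\ne0}(-1)^ka_ke^{ik\omega},\qquad a_0=\frac{\sin\pi u}{\pi u},\quad a_k=\frac{u\sin\pi u}{\pi(k^2-u^2)}. \tag{6}$$
All the $a_k$ are positive, and setting $\omega=\pi$ gives $a_0-\sum_{k\ne0}a_k=\cos\pi u$. Multiply (6) by $\hat f(\omega)e^{i\omega t}/2\pi$ and integrate, to get
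$$a_0f(t)=\tfrac12\big(f(t+u)+f(t-u)\big)+\sum_{k\ne0}(-1)^ka_kf(t+k). \tag{7}$$
Replace $t$ by $t+s$ and take $L_1(\mu)$ norms. Since $\varphi(s+k)\le\varphi(s)$,
$$a_0\varphi(s)\le\tfrac12\big(\varphi(s+u)+\varphi(s-u)\big)+\varphi(s)\sum_{k\ne0}a_k.$$
Move the last term to the left. $\square$

**Proof of Theorem 5.** Integrate Lemma 6 over $0<u<\delta/2$ and apply Fubini's theorem:
$$\frac{\sin(\pi\delta/2)}{\pi/2}\,\varphi(s)\le\int_{-\delta/2}^{\delta/2}\varphi(s+u)\,du=\int|f(x+s)|\;\mu[x-\tfrac\delta2,x+\tfrac\delta2]\,dx\le M\|f\|_1.$$
Finally, $\int|f|\,d\mu=\varphi(0)\le\varphi(s)$. $\square$

## 5 Sharpness and Other Exponents

We first show that the preceding argument loses nothing at the Nyquist scale or at its integer fractions. Let $\psi(t)=(\sin(t/2)/(t/2))^2$, which lies in $B_1(1)$. If $\nu$ is a locally finite periodic measure with mass $\bar\nu$ per unit length, and $\Psi$ is $\psi$ or $\psi^2$, then convergence of Riemann sums gives
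$$\epsilon\int\Psi(\epsilon t)\,d\nu(t)\to\bar\nu\int\Psi\qquad(\epsilon\to0). \tag{8}$$

**Lemma 7** *If $\delta\Omega=\pi/n$ for a positive integer $n$, the constant in Theorem 5 cannot be reduced.*

**Proof.** Take $0<\Omega'<\Omega$ and $h=\pi/(n\Omega')$. Let $\mu$ have unit masses at the points $(k+\frac12)h$, $k\in\mathbf Z$. Since $h>\delta$, we have $M=1$. For small $\epsilon$, the function $f(t)=\psi(\epsilon t)\sin\Omega't$ lies in $B_1(\Omega)$.

The measure $|\sin\Omega't|\,d\mu$ has period $\pi/\Omega'$, and its mass per period is
$$\sum_{k=0}^{n-1}\sin\frac{(2k+1)\pi}{2n}=\frac1{\sin(\pi/2n)}.$$
The measure $|\sin\Omega't|\,dt$ has mass $2/\pi$ per unit length. By (8), $\int|f|\,d\mu/\|f\|_1$ tends to $\Omega'/(2\sin(\pi/2n))$. Let $\Omega'$ increase to $\Omega$. $\square$

For $\delta\Omega>\pi$, Theorem 5 applied to the shorter window $\pi/\Omega$ gives the constant $\Omega/2$. For $\delta\Omega\le\pi$, its proof works for every finite $p\ge1$.

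**Theorem 8** *If $1\le p<\infty$, $0<\delta\Omega\le\pi$ and $f\in B_p(\Omega)$, then*
$$\int|f|^pd\mu\le\Big(\int_{-\delta/2}^{\delta/2}\cos^p\Omega u\,du\Big)^{-1}M\,\|f\|_p^p.$$

**Proof.** Take $\Omega=\pi$ and $\mu$ finite, and suppose first that $f\in B_1(\pi)$. Lemma 6 holds, with the same proof, for $\varphi(s)=\|f(\cdot+s)\|_{L_p(\mu)}$. For $0<u\le\frac12$ the cosine is nonnegative, so convexity gives
$$\tfrac12\big(\varphi(s+u)^p+\varphi(s-u)^p\big)\ge\varphi(s)^p\cos^p\pi u.$$
Integrate over $0<u<\delta/2$ as before.

For general $f$, apply this case to $f_\epsilon(t)=f((1-\epsilon)t)\,\psi(\pi\epsilon t)$, which lies in $B_1(\pi)$ by Hölder's inequality. We have $\|f_\epsilon\|_p^p\le(1-\epsilon)^{-1}\|f\|_p^p$, and $f_\epsilon\to f$ pointwise. Fatou's lemma completes the proof. $\square$

For $p=2$, this is the constant that arises from the cosine kernel in [5, Lemma 10].

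## 6 Periodic and Discrete Signals

### 6.1 Trigonometric polynomials

Theorem 2 contains the classical inequality (1). With $S$ and $\mu$ as in (1), the function
$$f(t)=e^{-i\pi(2m+n+1)t}\,S(t)\,\psi(\epsilon t)$$
belongs to $B_2(\pi(n-1)+\epsilon)$. Apply Theorem 2, multiply by $\epsilon$, and use (8) on each side. The limit is (1).

### 6.2 Bandlimited sequences

The argument of section 4 also gives the discrete inequality of [5, Theorem 14].

**Theorem 9** *Let $m>1$ be odd, and let $(x_t)\in l_1(\mathbf Z)$ have a Fourier transform vanishing for $\pi/m<|\omega|\le\pi$. For any positive measure $\mu$ on $\mathbf Z$,*
$$\sum_t|x_t|\,\mu\{t\}\le\sin\frac\pi{2m}\ \sup_t\mu[t+1,t+m]\ \sum_t|x_t|.$$

**Proof.** Take $\mu$ finite, and let $s$ maximize $\varphi(s)=\sum_t|x_{t+s}|\,\mu\{t\}$ over the integers. For an integer $0<j<m$, use (6) with $u=j/m$ and with $m\omega$ in place of $\omega$. This gives (7) for the sequence $x$, with shifts $\pm j$ and $km$. As in Lemma 6,
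$$\tfrac12\big(\varphi(s+j)+\varphi(s-j)\big)\ge\varphi(s)\cos(\pi j/m).$$
This inequality is even in $j$ and trivial for $j=0$. Sum it over $|j|\le(m-1)/2$. The cosines add to $1/\sin(\pi/2m)$, and the left side is at most $\sup_t\mu[t+1,t+m]\sum|x_t|$. Since $\varphi(0)\le\varphi(s)$, the theorem follows. $\square$

## References

[1] A. Baranov, P. Jaming, K. Kellay and M. Speckbacher. Oversampling and Donoho–Logan type theorems in model spaces. arXiv:2304.02385, 2023.

[2] R.P. Boas, Jr. The derivative of a trigonometric integral. *J. London Math. Soc.*, 12:164–165, 1937.

[3] R.P. Boas, Jr. Entire functions bounded on a line. *Duke Math. J.*, 6:148–169, 1940.

[4] E. Bombieri. A note on the large sieve. *Acta Arith.*, 18:401–404, 1971.

[5] D.L. Donoho and B.F. Logan. Signal recovery and the large sieve. *SIAM J. Appl. Math.*, 52:577–591, 1992. Numbering follows Technical Report 271, Department of Statistics, University of California, Berkeley, 1990.

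[6] J. Gagnaire. Quantitative sampling inequalities and irregular Gabor frames with applications to the asymmetric hyperbolic secant. arXiv:2612.03443, 2026.

[7] L. Hörmander. Some inequalities for functions of exponential type. *Math. Scand.*, 3:21–27, 1955.

[8] S. Husain and F. Littmann. Concentration inequalities for Paley–Wiener spaces. arXiv:2210.10029, 2022.

[9] B.F. Logan. *Properties of High-Pass Signals.* PhD thesis, Columbia University, 1965.

[10] H.L. Montgomery. The analytic principle of the large sieve. *Bull. Amer. Math. Soc.*, 84:547–567, 1978.

[11] H.L. Montgomery and R.C. Vaughan. Hilbert's inequality. *J. London Math. Soc.* (2), 8:73–82, 1974.

[12] M. Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. Deutsch. Math.-Verein.*, 23:354–368, 1914.

[13] E.M. Stein. Functions of exponential type. *Ann. of Math.*, 65:582–592, 1957.

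[14] J.D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 12:183–216, 1985.
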